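# Equi-capacitated Facility Location with no Spare Capacity: A Universal Constant Ratio on the Line via Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $m$-Capacitated Facility Location Problem on the real line, with $m$ facilities of capacity $k$ and $n=mk$ agents. Auricchio, Wang, and Zhang showed that the best Social Cost ratio of a deterministic, anonymous, and truthful mechanism for this problem is linear in $n$. We give a randomized mechanism that is anonymous and truthful in expectation, and whose ratio is bounded by a universal constant, independent of both $m$ and $k$. The expected cost of each agent is also within a universal constant of the optimal Maximum Cost. The constant is very large, and the mechanism may place facilities outside the interval spanned by the reports.

## 1 Introduction

In Mechanism Design, a planner must act on information held by self-interested agents. Making honest reporting optimal usually costs efficiency, and the approximation ratio measures this loss. In the $m$-Capacitated Facility Location Problem ($m$-CFLP), the agents report positions on a line. The planner then places $m$ facilities and assigns each agent to one of them, subject to capacity limits [3].

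Auricchio, Wang, and Zhang [2] considered $m$ facilities of capacity $k$ and $n=mk$ agents. Their Propagating Median and Propagating InnerPoint Mechanisms attain the Social Cost ratio $\frac{k(m-1)}2+1$ for odd $m$ and $\frac{km}2-1$ for even $m$. They proved these values optimal among deterministic, anonymous, and truthful mechanisms, and proposed randomization as a way to improve them.

**Our Contribution.** We remove the dependence on both parameters and keep anonymity.

**Theorem 1.** *There is a universal constant $\Gamma$ such that, for all $m,k\ge2$ and $n=mk$, the $m$-CFLP on $\mathbb R$ with capacities $k$ admits a randomized mechanism without payments that is anonymous, is truthful in expectation, and satisfies on every instance*
$$\sum_i\mathbb E[\mathrm{cost}_i]\le\Gamma\cdot SC_{opt},\qquad \max_i\mathbb E[\mathrm{cost}_i]\le\Gamma\cdot MC_{opt}.$$

| Anonymous mechanisms | Range | Social Cost ratio |
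|---|---|---|
| Deterministic and truthful [2] | $m,k\ge 2$ | $\Theta(mk)$, tight |
| Truthful in expectation, variant L | $m,k\ge 2$ | $O(k^5)$ |
| Truthful in expectation, variant M | $m\ge 2$, $k\ge10^{14}$ | at most $10^{14}$ |
| Truthful in expectation, Theorem 1 | $m,k\ge 2$ | $O(1)$ |

The improvement is asymptotic, and for small $n$ the bounds of [2] are better. Our second guarantee concerns the maximum of the expected costs, the ex-ante objective of [5], and not the expectation of the maximum.

The main obstacle is that capacities can force some agents to travel far. Nearby agents can imitate one another, so they must have similar expected costs, and a long trip must be shared by the whole crowd around it. We compute the shares by smoothing the optimal costs along the line. We realize them through small local reassignments and, next to a crowd, by borrowing a random facility from that crowd. The remaining incentives are corrected by charges, which we then simulate with distance.

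**Related works.** Approximate Mechanism Design for facility location originates in [13]. The capacitated model is due to Aziz et al. [3], and Walsh [15] studied its axiomatic limits. The bounds of [2] are the best published ones that we know for our setting.

Without capacities, randomization gives a constant ratio for two facilities [10] and, on the line, for three [4, 9]. For general $m$, Fotakis and Tzamos obtain the ratio $4m$ when the selected agents must use their own facility [6], and the ratio $n$ otherwise [7]. These mechanisms do not respect capacities.

We borrow several ideas. Our certificates are a form of the envelope characterization of truthfulness [14]. Charges that count as social loss are the money burning of [8], and raising expected distances to align incentives is the principle behind Equal Cost [7]. Mixing in a strictly truthful rule appears in [11]. Our smoothing is a discrete version of the sandpile model of [1, 12].

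## 2 Preliminaries

**The $m$-CFLP with equi-capacitated facilities and no spare capacity.** An outcome places $m$ facilities in $\mathbb R$, possibly at equal positions, and assigns $k$ agents to each. The cost of an agent is its distance from its assigned facility. The Social Cost (SC) is the sum of these costs, and the Maximum Cost (MC) is the largest of them.

We name the agents by rank, so that $x_1\le\dots\le x_n$. Ties are broken uniformly at random, and all our arguments hold for each tie-breaking. The $j$-th *block* is $I_j=\{(j-1)k+1,\dots,jk\}$. Let $w_j=x_{jk}-x_{(j-1)k+1}$, and let $W_j$ be the total distance of the agents of $I_j$ from their median. Both are $0$ for $j\notin[m]$, and $w_j\le W_j\le kw_j/2$. Serving each block by one facility is optimal [2], so
$$SC_{opt}=\sum_jW_j,\qquad MC_{opt}=\max_j w_j/2 .$$
Moving one agent by $\Delta$ changes the sorted profile by $\Delta$ in $\ell_1$ norm. Hence it changes each of the vectors $(w_j)$ and $(W_j)$ by at most $\Delta$ in that norm.

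**Mechanism Design framework.** A *lottery* maps each profile to a random outcome, and $Y_i$ is the position of the facility serving $i$. When an agent $i$ is under discussion, $u$ denotes the sorted reports of the others. We append $(z,u)$ to a quantity to evaluate it on the profile in which that agent reports $z$.

A mechanism is *truthful in expectation* if no agent can lower its expected cost by misreporting. Our mechanisms depend only on the sorted profile, so they are anonymous.

We use Brouwer's fixed point theorem. We also use the Birkhoff–von Neumann theorem in the following form: a fractional assignment that respects integer capacities is the expectation of a random integral assignment that respects them.

## 3 From Certificates to Truthful Mechanisms

A family of functions $\Phi_u:\mathbb R\to\mathbb R$ *certifies* a lottery if, for every profile and every agent $i$,
$$\mathbb E|z-Y_i|-\mathbb E|x_i-Y_i|\ge\Phi_u(z)-\Phi_u(x_i)\quad\text{for all }z,\tag{C1}$$
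$$p_i:=\Phi_u(x_i)-\mathbb E|x_i-Y_i|\ge0.\tag{C2}$$
Such a lottery would be truthful if $i$ were charged $p_i$. We simulate these charges under the assumption that $p_i\le B\cdot SC_{opt}/k$ always holds, for some fixed $B>0$.

Let $V=\frac1k\sum_j\sum_{i<i'\in I_j}|x_i-x_{i'}|$, so that $SC_{opt}/2\le V\le SC_{opt}$. The *block dictatorship* serves each block at the position of a uniformly random member. Its expected costs $a_i$ satisfy $a_i\le V$ and $\sum_ia_i=2V$.

**Mechanism 1 (Charge Simulation).** Set $\kappa=1+\frac1{2k}$, define $\xi$ by $\frac{\xi}{1-\xi}=\frac{20B}n$, and let $T_i=\kappa V+\frac{1-\xi}\xi p_i$. If $V=0$, set $\delta=0$. Otherwise let $D=x_n-x_1$ and choose $\delta\in(0,\frac1{4k}]$ so that the numbers $Q_i=T_i-(1-\delta)a_i-\delta D$ satisfy $0<kQ_i\le Q:=\sum_{i'}Q_{i'}$.

1. With probability $1-\xi$, run the lottery.
2. With probability $\xi(1-\delta)$, run the block dictatorship.
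3. With probability $\xi\delta$, draw a fair sign $s$ and, independently, a set of $k$ agents that contains $i$ with probability $kQ_i/Q$. Serve this set at $x_1+s(D+\frac Q{k\delta})$ and all the others at $x_1+sD$.

**Theorem 2.** *For a certified lottery with $p_i\le B\cdot SC_{opt}/k$, Mechanism 1 is well defined and truthful in expectation. The expected cost of agent $i$ is at most $\Phi_u(x_i)+25B\cdot SC_{opt}/n$.*

*Proof.* Suppose $V>0$. At $\delta=0$ we have $Q_i\ge V/(2k)$ and
$$Q-kQ_i\ge(n\kappa-2)V-(k\kappa+n/10)V\ge(0.4n-1.5)V>0 .$$
So every small enough $\delta$ works.

In branch 3, the expected cost of $i$ is $D+Q_i/\delta$. Conditioned on branches 2 and 3, it is therefore $T_i$. This also holds when $V=0$, since then $T_i=a_i=0$.

Now let the agent reporting $x_i$ have true position $z$. Put $\Delta=|z-x_i|$ and $U=V(z,u)-V(x)$. When the agent is the $r$-th member of a block, the slope of $V(\cdot,u)$ is $(2r-1-k)/k$. Hence $|U|\le(1-\frac1k)\Delta$. Moreover, summing over the agent's $k-1$ block mates,
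$$U\le\frac1k\sum_{i'}\big(|z-x_{i'}|-|x_i-x_{i'}|\big).$$
Indeed, the two sides have equal slopes until $z$ has passed all the block mates. After that, the right side grows at the maximal rate $1-\frac1k$.

Thus replacing $x_i$ by $z$ as the true position raises the expected cost by at least $U+\Delta/k$ in branch 2, and by at least $-\Delta$ in branch 3. We have
$$(1-\delta)(U+\Delta/k)-\delta\Delta\ge U+\Delta/(2k)\ge\kappa U.$$
Together with (C1), this shows that the agent's expected cost is at least
$$(1-\xi)\Phi_u(z)+\xi\kappa V(z,u),$$
with equality if $x_i=z$. This expression does not depend on the report, which proves truthfulness. Finally, $\xi\kappa\le25B/n$. ∎

## 4 The Sandpile Lottery

We construct a certified lottery in two variants.

- **Variant M** (median) requires $k\ge10^{14}$ and uses $h=\lceil k/2\rceil$ and $\tau=\frac1{10}$.
- **Variant L** (leftmost) allows any $k\ge2$ and uses $h=1$ and $\tau=\frac1{4k}$.

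In both variants we set
$$c=\frac{1-\tau}2,\quad\sigma=\frac\tau{100},\quad\Lambda=2000,\quad K=\frac{40\Lambda}\sigma,\quad\varepsilon=\frac2K .$$
Variant L also uses $R=\lceil208kK/\sigma\rceil=O(k^3)$.

### 4.1 Sites and Levels

The agent of rank $\rho_j=(j-1)k+h$ is the $j$-th *pivot*, and *site* $j$ is located at $y_j=x_{\rho_j}$. For $i\in I_j$, site $j$ is its *own site*, and $d_i=|x_i-y_j|$.

For $1\le b<m$, *zone* $b$ consists of the agents ranked strictly between pivots $b$ and $b+1$. It has $k-h$ agents from $I_b$ and $h-1$ from $I_{b+1}$. Its *ends* are the sites $b$ and $b+1$, and its length is $g_b=y_{b+1}-y_b$. Agents ranked before the first pivot or after the last are *outer*.

Each site has a weight:
$$\text{M:}\quad\omega_j=Kr_j,\ \text{ where } r_j=\tfrac{1000}k(W_{j-1}+W_j+W_{j+1});\qquad\quad\text{L:}\quad\omega_j=\sigma\!\!\sum_{j-R\le b<j}\!\!w_b .$$
Moving one agent by $\Delta$ changes each weight by at most $\sigma\Delta$. In variant M, this uses $k\ge10^{14}$.

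The *levels* $F_1,\dots,F_m$ minimize $\sum_j(F_j-\omega_j)^2$ subject to $|F_b-F_{b+1}|\le\sigma g_b$ for all $b$. The proofs of Lemmas 1 and 2 are in the Appendix.

**Lemma 1.**

*(a) $0\le F_j\le\max_\ell\omega_\ell$ and $\sum_jF_j=\sum_j\omega_j$.*

*(b) There is a nonnegative matrix $\pi$, with row sums $\omega_j$ and column sums $F_\ell$, such that $\pi_{j\ell}>0$ implies $F_\ell=F_j-\sigma|y_j-y_\ell|$. In variant L it also implies $\ell\ge j$.*

*(c) Moving one agent by $\Delta$ changes each level by at most $3\sigma\Delta$, and by at most $\sigma\Delta$ if no site moves.*

### 4.2 The Certificates

Fix $u=(u_1,\dots,u_{n-1})$ and put $u_0=-\infty$. The line is tiled by the intervals $A_j=[u_{\rho_j-1},u_{\rho_j}]$, the *cells* $C_b=[u_{\rho_b},u_{\rho_{b+1}-1}]$, and at most two outer rays. For every agent, $y_j\in A_j$ and $C_b\subseteq[y_b,y_{b+1}]$. The inclusion is an equality if the agent is in zone $b$.

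On $A=\bigcup_jA_j$, define $f_u(z)=F_j(z,u)$ for $z\in A_j$. This function is well defined and $3\sigma$-Lipschitz. Within each $A_j$, this is Lemma 1(c). Across $C_b$ no site moves, so the change is at most $\sigma|C_b|+\sigma|C_b|$.

In variant M, let $S_u=f_u$. In variant L, let $S_u=\max\{f_u,H_u\}$, where
$$H_u(z)=\max_{1\le b<m}\ \min\big\{z-u_{\rho_b},\ \ 8k|C_b|,\ \ \sigma(u_{(b+R-1)k}-z)\big\}$$
and the third term is omitted if $b+R>m$. In both variants, for $z\le z'$ in $A$,
$$-3\sigma(z'-z)\le S_u(z')-S_u(z)\le z'-z.\tag{1}$$

In variant M we also define, for an end $j$ of zone $b$,
$$\lambda_b=\tfrac{1000}k(W_b+W_{b+1}),\quad\mu_b=\min\{F_b,F_{b+1}\},\quad v_{b,j}=\max\{\mu_b,\min\{F_j,\lambda_b\}\}.$$
These quantities are $3\sigma$-Lipschitz in each report.

For a cell $C_b=[\alpha,\beta]$ of length $g$, we attach a probability to each endpoint. Division by zero gives $+\infty$.
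$$\text{M:}\quad\eta_\alpha=\frac{h-1}{k-h}\min\Big\{c,\frac{v_{b,b}(\alpha,u)}{2g}\Big\},\qquad\eta_\beta=\min\Big\{c,\frac{v_{b,b+1}(\beta,u)}{2g}\Big\};$$
$$\text{L:}\quad\eta_\alpha=0,\qquad\eta_\beta=\min\Big\{c,\frac{S_u(\beta)}{2g}\Big\}.$$
The factor $\frac{h-1}{k-h}$ in variant M equals $1$ or $1-\frac2k$.

We set $\Phi_u=S_u$ on $A$, and let $\Phi_u$ grow outwards with slope $1$ on the outer rays. On the cell $[\alpha,\beta]$, we set
$$\Phi_u(z)=\min\big\{S_u(\alpha)+(1-2\eta_\alpha)(z-\alpha),\ \ S_u(\beta)+(1-2\eta_\beta)(\beta-z)\big\}.$$
Since $1-2c=\tau\ge3\sigma$, and $\eta_\alpha=0$ in variant L, the pieces agree at their endpoints. So $\Phi_u$ is $1$-Lipschitz.

The *base* of a zone agent is the end whose branch attains this minimum at $x_i$, with ties going to its own site. The base of any other agent is its own site. If an agent of zone $b$ is not based at its own site, then $g_b>0$, and comparing the branches gives $\tau(g_b-d_i)-3\sigma g_b\le d_i$. Therefore
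$$d_i\ge\tau g_b/2.\tag{2}$$

### 4.3 Heavy Sites and Donors

Heavy sites will receive a second facility. In variant M, site $j$ is *heavy* if $F_j<r_j$.

In variant L, zone $b$ is *active* if one of its agents is based at site $b+1$. In that case (2) gives $0<g_b\le8kw_b$. An active zone is *critical* if
$$b+R\le m,\qquad\sigma(y_{b+R}-y_{b+1})<g_b,\qquad F_{b+1}<10g_b .$$
Site $j$ is *heavy* if it is an end of a critical zone. We charge it to zone $b=j-1$ if that zone is critical, and to $b=j$ otherwise. We then set $r_j=13g_b$.

In both variants, site $\ell$ is *calm* if $5\le\ell\le m-4$ and $y_{\ell+4}-y_{\ell-4}\le F_\ell/\Lambda$. If $\ell$ is calm and $x_i,z\in[y_{\ell-4},y_{\ell+4}]$, Lemma 1(c) gives
$$F_j(z,u)\ge F_\ell/2\quad\text{whenever }F_j\ge F_{\ell'}\text{ for some }\ell'\text{ with }|\ell'-\ell|\le4.\tag{3}$$

**Lemma 2.**

*(a) If $\ell$ is calm, none of the sites $\ell-2,\dots,\ell+2$ is heavy.*

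*(b) Each heavy site $j$ has a probability distribution $(q_{j\ell})_\ell$ on the calm sites such that, for every $\ell$,*
$$\sum_jq_{j\ell}\le\varepsilon,\qquad\sum_jq_{j\ell}\big(|y_j-y_\ell|+r_j\big)\le F_\ell/\Lambda.$$

*(c) Suppose $q_{j\ell}>0$. In variant M, $F_b\ge F_\ell$ for all $b$ between $\ell$ and $j$ inclusive. In variant L, $\ell>j$.*

### 4.4 The Routine

For a zone agent, let $\theta_i^0=\eta_\alpha$ if its base is the left end, and $\theta_i^0=1-\eta_\beta$ otherwise. The agent is *adjustable* if $\theta_i^0>0$ and it lies in one of the zones $\ell-2,\dots,\ell+1$ for some calm $\ell$. A vector $\theta$ is *admissible* if $|\theta_i-\theta_i^0|\le\varepsilon$ for adjustable agents and $\theta_i=\theta_i^0$ for the other zone agents.

**Mechanism 2 (Sandpile Lottery).** Start with one facility at each site, one unit of mass per agent, and an admissible $\theta$.

1. An agent of zone $b$ puts mass $\theta_i$ on site $b+1$ and the rest on site $b$. Every other agent puts all its mass on its own site. Zone $b$ has *surplus* $e>0$ *at* $b$ if it puts mass $k-h+e$ there. It has surplus $e>0$ *at* $b+1$ if it puts mass $h-1+e$ there.
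2. If a zone has surplus $e$ at a non-heavy site $j$, its *helpers* move a total mass $e$ from $j$ to the other end of the zone, in equal shares $t$. In variant M, the helpers are the $\lfloor k/4\rfloor$ agents ranked next to pivot $j$ on the side opposite to the zone. In variant L, where a surplus is always at the right end, they are the $k$ agents of $I_j$.
3. Draw distinct *donors* for the heavy sites, so that $j$ receives $\ell$ with probability $q_{j\ell}$. Move the facility of the donor $\ell$ to $y_j$, and split each agent's mass on $\ell$ as follows. For each zone with surplus $e$ at $j$, a fraction $e/k$ goes to the other end of that zone. The rest goes to $j$.
4. Round the fractional assignment, preserving its marginals.

The next two lemmas control Steps 1 and 2 for every admissible $\theta$.

**Lemma 3 (variant M).** *All $\theta_i$ lie in $[0,1]$. Suppose zone $b$ has surplus $e$ at $j$.*

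*(a) If $j$ is heavy, then $eg_b\le k\lambda_b/2$.*

*(b) Otherwise $t\le0.3$. Each helper has mass at least $t$ on $j$, and satisfies $3tg_b\le v_{b,j}(y_j,u)$ and $2tg_b\le S_u(\mathrm{base})$.*

*Proof.* Call a zone *short* if $\mu_b\ge2g_b$. For an agent of a short zone, both minima defining $\eta_\alpha$ and $\eta_\beta$ equal $c=0.45$, so $\theta_i\in[0.43,0.57]$. By (3), every adjustable agent lies in a short zone. This proves the first claim.

Write $g=g_b$ and $v=v_{b,j}$, and let $v'$ be the corresponding value for the other end. Suppose first that $g>0$ and that the zone has no adjustable agent.

Consider the mass that an agent of the zone puts on the end that is not its own site. Call the value obtained by using the actual profile in the formula for its own end's $\eta$ the *nominal* value. The mass differs from the nominal value by at most $20d_i/g$. If the agent is based at its own site, this follows from the Lipschitz bound. Otherwise it follows from (2).

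The nominal masses in the two directions total $(h-1)\min\{c,\frac v{2g}\}$ and $(h-1)\min\{c,\frac{v'}{2g}\}$. Since the $d_i$ sum to at most $W_b+W_{b+1}$, we get
$$eg\le\tfrac k4(v'-v)^++\tfrac k{50}\lambda_b.\tag{4}$$

For (a), we may assume $g>0$. By Lemma 2(a), the zone has no adjustable agent. Both $v$ and $v'$ lie in $[\mu_b,\max\{\mu_b,\lambda_b\}]$, so (4) gives the claim.

For (b), we have $F_j\ge r_j\ge\lambda_b$. Hence $v'\le v=\max\{\mu_b,\lambda_b\}\le F_j$.

- If the zone is short, then $e\le0.07k+1$. So $t\le0.3$ and $tg\le0.15v$.
- Otherwise $v\le\mu_b+\sigma g<3g$, and (4) gives $tg\le v/10$. The same two bounds follow.

At least $k/4$ agents of $I_j$ are at least as far from $y_j$ as a given helper $i$. Hence $d_i\le4W_j/k\le v/250$, and
$$v_{b,j}(y_j,u)\ge v-3\sigma d_i\ge v/2\ge3tg .$$
A helper based at $j$ has mass at least $1-c-\varepsilon$ there. For any other helper, (2) shows that its own zone has length at most $20d_i\le0.08F_j$. That zone is therefore short, and the mass is at least $0.43$. In both cases $S_u(\mathrm{base})\ge F_j-3\sigma\cdot21d_i\ge F_j/2\ge2tg$. ∎

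**Lemma 4 (variant L).** *All $\theta_i$ lie in $[0,1]$.*

*(a) Let zone $b$ be active and not critical. Then $S_u(y_{b+1})\ge g_b$ for every agent of the zone or of $I_{b+1}$. For the agents of $I_{b+1}$, also $S_u(x_{bk})\ge w_b$.*

*(b) If zone $b$ has a surplus and site $b+1$ is not heavy, then $t\le c-\varepsilon$, and each helper has mass at least $c-\varepsilon$ on $b+1$.*

*(c) If zone $b$ has a surplus and site $b+1$ is heavy, then $g_b\le r_{b+1}$.*

*Proof.* For (a), let $z$ be the point in question, which lies in $A_{b+1}$. We show $S_u(z)\ge z-y_b$. For these agents, $u_{\rho_b}=y_b$ and $8k|C_b|\ge8kw_b\ge g_b$. If $b+R\le m$, then also $u_{(b+R-1)k}=y_{b+R}$.

If one of the first two conditions for criticality fails, the $b$-th term of $H_u(z)$ equals $z-y_b$. Otherwise $F_{b+1}\ge10g_b$ and $|x_i-z|\le g_b+g_b/\sigma$. Lemma 1(c) then gives $f_u(z)\ge g_b$.

By (a), an agent based at the right end of a non-critical zone has $\theta_i^0=1-c$. By Lemma 2(a), this covers all adjustable agents, so $\theta_i\in[0,1]$.

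In (b), neither zone adjacent to site $b+1$ is critical. So each helper has mass at least $c-\varepsilon$ there. Since $\frac1k=4\tau$,
$$t\le(1-\tfrac1k)(1-c+\varepsilon)\le c-\tau+\varepsilon\le c-\varepsilon .$$

In (c), zone $b$ is active, and the claim is immediate if it is critical. Otherwise zone $b+1$ is critical, so $b+R\le m$. If $g_b>2g_{b+1}$, then $\sigma(y_{b+R}-y_{b+1})\le(1+\sigma)g_{b+1}<g_b$ and $F_{b+1}<11g_{b+1}<10g_b$. Zone $b$ would then be critical. So $g_b\le2g_{b+1}\le r_{b+1}$. ∎

In Step 3, the mass sent towards a heavy site $j$ lands at average distance at most $r_j$ from $y_j$, by Lemmas 3(a) and 4(c). Lemma 2(b) therefore gives the following property.

> **(D)** In Step 3, mass on a calm site $\ell$ is moved with probability at most $\varepsilon$, and its expected displacement is at most $F_\ell/\Lambda$.

**Theorem 3.** *Mechanism 2 returns a feasible outcome. Moreover, $\theta$ can be chosen so that, for every $b$, each agent $i$ of zone $b$ is served at a site of index greater than $b$ with probability exactly $\theta_i^0$.*

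*Proof.* A surplus at one end of a zone is matched by an equal deficit at the other end. Step 2 is possible by Lemmas 3 and 4. It cancels every surplus at a non-heavy site, together with its deficit. By Lemma 2(a), each calm site then holds mass exactly $k$.

Distinct donors can be drawn because $\sum_jq_{j\ell}\le1$. The surpluses at one site total at most $(h-1)+(k-h)<k$, so the fractions in Step 3 are valid. That step fills all the remaining deficits. Afterwards, donors hold mass $0$, heavy sites hold $2k$, and all other sites hold $k$. These are exactly the capacities, so Step 4 is possible.

Let $\Theta_i(\theta)$ be the probability in the statement. It is continuous in $\theta$. Step 2 never moves an agent's mass across its own zone, so $|\Theta_i-\theta_i|\le\varepsilon$ by (D).

A non-adjustable agent either never has mass on a calm site, or has $\theta_i=0$ in variant L, where Step 3 moves mass only leftwards. In both cases $\Theta_i=\theta_i$. Hence $\theta\mapsto\theta^0+\theta-\Theta(\theta)$ maps the box of admissible vectors continuously into itself. At a fixed point, $\Theta(\theta)=\theta^0$. ∎

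From now on, the lottery uses such a $\theta$.

## 5 Truthfulness and Approximation Ratio

**Theorem 4.** *In both variants, the functions $\Phi_u$ certify the Sandpile Lottery, and $p_i\le S_u(\mathrm{base})$.*

*Proof.* Fix an agent $i$. Its *home* $Z$ is the interval between the ends of its zone. For a pivot or an outer agent, $Z$ is the position of its own site. For every zone $b$ other than its own, let $P_b$ be the probability that $i$ is served on the far side of zone $b$.

**Reducing (C2).** Let $g$ be the length of $Z$, let $\eta$ be the probability attached to the base, and let $d=|x_i-\mathrm{base}|$. For agents in no zone, take $\eta=0$. By Theorem 3,
$$\mathbb E|x_i-Y_i|=(1-2\eta)d+\eta g+\mathbb E\operatorname{dist}(Y_i,Z),$$
while $\Phi_u(x_i)=S_u(\mathrm{base})+(1-2\eta)d$. Hence $p_i\le S_u(\mathrm{base})$, and (C2) is equivalent to
$$\eta g+\mathbb E\operatorname{dist}(Y_i,Z)\le S_u(\mathrm{base}).\tag{5}$$
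By the definition of $\eta$, we always have $\eta g\le S_u(\mathrm{base})/2$.

**Reducing (C1).** For another zone $b$, let $a$ be the endpoint of $C_b$ facing $Z$, and let $y$ be the endpoint of $Z$ facing $C_b$. We claim that (C1) holds if, for all such $b$,
$$P_b\le c\qquad\text{and}\qquad(P_b-\eta_a)|C_b|\le2\sigma|a-y|.\tag{6}$$

We must show that $G(z)=\mathbb E|z-Y_i|-\Phi_u(z)$ is minimized at $x_i$. On $Z$, the function $\mathbb E|z-Y_i|$ has the slope of the base's branch. That branch lies above $\Phi_u$ and equals it at $x_i$, so $G\ge G(x_i)$ on $Z$. For an outer agent, $G$ is constant on its ray. In variant L, the agent is never served to the right of $Z$, so $G$ is nondecreasing there.

On every remaining side, $S_u$ grows at rate at most $3\sigma$ as $z$ moves away from $y$. Meanwhile, $\mathbb E|z-Y_i|$ grows at rate at least $1-2c=\tau$. Hence
$$G(z)\ge G(y)+4\sigma|z-y|\qquad\text{for }z\in A\text{ on that side}.$$
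Inside $C_b$, the first term of $G$ grows at rate $1-2P_b$, and $\Phi_u(z)\le\Phi_u(a)+(1-2\eta_a)|z-a|$. By (6),
$$G(z)\ge G(a)-2(P_b-\eta_a)^+|C_b|\ge G(y).$$
On an outer ray, $G$ is constant. This proves the claim.

By the Lipschitz bounds on $v_{b,j}$ and $f_u$, the following conditions imply (6). Here $j$ is the end of zone $b$ facing $Z$.
$$\text{M:}\ \ P_b\le0.4\ \text{ and }\ 3P_bg_b\le v_{b,j}(y,u);\qquad\text{L:}\ \ P_b\le c\ \text{ and }\ 2P_bg_b\le f_u(y).\tag{7}$$

**Case 1: after Step 2, the agent has no mass on a calm site.** If it is not a helper, then all $P_b$ vanish and there is nothing to prove. Otherwise it helps exactly one zone $b$. Then $P_b=t$, the other $P_{b'}$ vanish, and $\mathbb E\operatorname{dist}(Y_i,Z)=tg_b$.

In variant M, Lemma 3(b) gives (5) and (7).

In variant L, we have $C_b=[y_b,x_{bk}]$. Lemma 4(a) gives $\eta_a=c\ge t$, so (6) holds. If the base is site $b+1$, then $\eta=0$ and $S_u(y_{b+1})\ge g_b$, which gives (5).

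Otherwise the base is site $b+2$, and zone $b+1$ is active and not critical. By Lemma 4(a) and (1), $S_u(y_{b+2})$ is at least $g_{b+1}$ and at least $g_b-3\sigma g_{b+1}$. Averaging these bounds gives $S_u(y_{b+2})\ge c(g_b+g_{b+1})$, which implies (5).

**Case 2: after Step 2, the agent has mass on a calm site.** Let $\ell$ be such a site of largest level. The agent's home and its mass after Step 2 lie within the sites $\ell-2,\dots,\ell+2$. By (D), for every other zone $b$,
$$P_bg_b\le\mathbb E\operatorname{dist}(Y_i,Z)\le2F_\ell/\Lambda=F_\ell/1000 .$$
Also $P_b\le t+\varepsilon$, where $t=0$ for a non-helper. This is at most $0.4$ in variant M and at most $c$ in variant L. By (3), $f_u\ge F_\ell/2$ at both endpoints of $Z$. This proves (5) in both variants, and (7) in variant L.

For variant M, take a zone $b$ with $P_b>0$. We assume that it lies to the right of $Z$, as the other side is symmetric. If $b\le\ell+3$, then (3) gives $v_{b,b}(y,u)\ge F_\ell/2$, which suffices.

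If $b\ge\ell+4$, the agent crosses zone $b$ only in Step 3. It then moves from a calm site $\ell'$ with $|\ell'-\ell|\le2$ towards a heavy site $j'\ge b$. Lemma 2(c) and (3) give $F_b(y,u)\ge F_\ell/2$.

- If some such $j'$ exceeds $b$, the same bound holds for $F_{b+1}(y,u)$. Again $v_{b,b}(y,u)\ge F_\ell/2$.
- Otherwise $P_b\le\varepsilon e/k$, where $e$ is the surplus of zone $b$ at $b$. Lemma 3(a) gives $3P_bg_b\le\lambda_b$. Moving the agent to $y$ does not affect blocks $b$ and $b+1$, so $v_{b,b}(y,u)\ge\min\{F_\ell/2,\lambda_b\}\ge3P_bg_b$. ∎

*Proof of Theorem 1.* Let $i\in I_j$. Since $\Phi_u$ is $1$-Lipschitz, $\Phi_u(x_i)\le S_u(y_j)+d_i$. By Lemma 1(c), $f_u(y_j)\le F_j+3\sigma d_i$.

**Variant M.** Here $\Phi_u(x_i)\le F_j+2d_i$. By Lemma 1(a),
$$\sum_i\Phi_{x_{-i}}(x_i)\le(3000K+2)\,SC_{opt},\qquad\Phi_u(x_i)\le(3000K+4)\,MC_{opt}.$$
By (2), $|x_i-\mathrm{base}|\le20d_i\le20\,SC_{opt}$. Hence
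$$p_i\le\max_\ell\omega_\ell(\mathrm{base},u)\le21000K\cdot SC_{opt}/k .$$
Apply Theorem 2 with $B=21000K$ and $K=8\cdot10^7$. Since $SC_{opt}\le n\,MC_{opt}$, both ratios are at most $10^{14}$.

**Variant L.** Only the terms with $j-R<b<j$ can be positive in $H_u(y_j)$, and for these $|C_b|=w_b$. Therefore
$$\Phi_u(x_i)\le F_j+2w_j+8k\sum_{j-R<b<j}w_b .$$
By Lemma 1(a), these values sum to at most $(k\sigma R+2k+8k^2R)\,SC_{opt}=O(k^5)\,SC_{opt}$. Each of them is $O(k^4)\,MC_{opt}$, and each is at most $10k\,SC_{opt}$. Theorem 2 with $B=10k^2$ makes both ratios $O(k^5)$, uniformly in $m$.

Use variant M if $k\ge10^{14}$, and variant L otherwise. This choice does not depend on the reports, and the resulting ratios are bounded by a universal constant. ∎

## 6 Conclusion and Future Works

For equi-capacitated facilities with no spare capacity on the line, truthfulness in expectation and anonymity cost only a universal constant factor in the Social Cost. The linear lower bound of [2] therefore depends on determinism.

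Our constant is far too large for applications, and finding the best one remains open. We make no claim about running time, since $\theta$ comes from a fixed point theorem. We also leave open whether a universal constant is attainable with all facilities inside the span of the reports, with unequal or spare capacities, or together with a constant bound on the expected Maximum Cost.

## References

1. G. Aronsson, L. C. Evans, Y. Wu. Fast/slow diffusion and growing sandpiles. *J. Differential Equations*, 1996.
2. G. Auricchio, Z. Wang, J. Zhang. Facility location problems with capacity constraints: two facilities and beyond. *IJCAI*, 2024. arXiv:2404.13566.
3. H. Aziz, H. Chan, B. E. Lee, B. Li, T. Walsh. Facility location problem with capacity constraints: algorithmic and mechanism design perspectives. *AAAI*, 2020.
4. H. Aziz, S. Mackenzie, M. Suzuki. Anchoring for truthfulness: the Random-Anchor Volume mechanism for multi-facility location. arXiv:2608.16550, 2026.
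5. Z. Barak, I. Talgam-Cohen. Ex-ante versus ex-post: egalitarian facility location mechanism design. arXiv:2608.14499, 2026.
6. D. Fotakis, C. Tzamos. Winner-imposing strategyproof mechanisms for multiple facility location games. *Theoretical Computer Science*, 2013.
7. D. Fotakis, C. Tzamos. Strategy-proof facility location for concave cost functions. *EC*, 2013.
8. J. D. Hartline, T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
9. J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.
10. P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
11. K. Nissim, R. Smorodinsky, M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
12. L. Prigozhin. Variational model of sandpile growth. *European J. Applied Mathematics*, 1996.
13. A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Trans. Economics and Computation*, 2013.
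14. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Mathematical Economics*, 1987.
15. T. Walsh. Strategy proof mechanisms for facility location with capacity limits. *IJCAI*, 2022.

## Appendix: Missing Proofs

*Proof of Lemma 1.* (a) Clipping $F$ to $[0,\max\omega]$ preserves the constraints, and so does adding a constant. Optimality gives both claims.

(b) Let $\varphi_b=\sum_{j\le b}(\omega_j-F_j)$, so that $\varphi_0=\varphi_m=0$. Shifting $F_1,\dots,F_b$ together affects only the $b$-th constraint. Optimality therefore gives
$$\varphi_b>0\Rightarrow F_b-F_{b+1}=\sigma g_b,\qquad\varphi_b<0\Rightarrow F_{b+1}-F_b=\sigma g_b.\tag{8}$$

Partition $[0,\sum_j\omega_j]$ into consecutive intervals of lengths $\omega_j$, and again into consecutive intervals of lengths $F_\ell$. Let $\pi_{j\ell}$ be the length of the overlap between the $j$-th interval of the first partition and the $\ell$-th of the second. If $\pi_{j\ell}>0$ and $j<\ell$, then $\varphi_b>0$ for $j\le b<\ell$. If instead $\ell<j$, then $\varphi_b<0$ for $\ell\le b<j$. In both cases (8) gives the stated equality.

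For variant L, it remains to show that no $\varphi_b$ is negative. Suppose that $\varphi_a,\dots,\varphi_b$ is a maximal run of negative values. Then $F_a>\omega_a$ and $F_{b+1}<\omega_{b+1}$. By (8), $\omega_{b+1}-\omega_a>\sigma(y_{b+1}-y_a)$. This contradicts $\omega_{j+1}-\omega_j\le\sigma w_j\le\sigma g_j$.

(c) Use primes for the profile after the move, and let $E=F-F'$. Fix $j$. Let $b\ge j$ be the smallest index with $\varphi_b\ge\varphi'_b$. Let $a\le j$ be the largest index with $\varphi_{a-1}\le\varphi'_{a-1}$. Then
$$\sum_{\ell=a}^bE_\ell\le\sum_{\ell=a}^b(\omega_\ell-\omega'_\ell),$$
so $E_\ell\le\sigma\Delta$ for some $\ell\in[a,b]$.

For $j\le s<b$ we have $\varphi_s<\varphi'_s$, so $\varphi_s<0$ or $\varphi'_s>0$. In either case, (8) and the constraints give $E_{s+1}\ge E_s-\sigma|g_s-g'_s|$. Symmetrically, $E_s\ge E_{s+1}-\sigma|g_s-g'_s|$ for $a\le s<j$. Thus
$$E_j\le\sigma\Delta+\sigma\sum_s|g_s-g'_s|.$$
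The sum is at most $2\Delta$, and it vanishes if no site moves. Exchanging the two profiles completes the proof. ∎

*Proof of Lemma 2.* (a) Let $|j-\ell|\le2$. In variant M, the blocks $j-1,j,j+1$ lie in $[y_{\ell-4},y_{\ell+4}]$. Hence $r_j\le1000F_\ell/\Lambda=F_\ell/2\le F_j$, by (3). In variant L, a critical zone $b$ with end $j$ would satisfy $F_{b+1}<10g_b\le F_\ell/2$, contradicting (3).

(b) We first give each heavy site $j$ a share of the weights, with three properties:

- The shares of different heavy sites are disjoint.
- The share of $j$ has total weight at least $Kr_j$.
- The share of $j$ lies on sites $j'$ with $F_{j'}+\sigma|y_{j'}-y_j|\le r_j$.

In variant M, the share of $j$ is $\omega_j$ itself.

In variant L, a site charged to zone $b$ takes $\sigma w_b/2$ from each of the sites $b+1,\dots,b+R$. At most two sites are charged to one zone, so the shares are disjoint. Each has total weight at least $\sigma Rg_b/(16k)\ge13Kg_b=Kr_j$. By criticality, $F_{j'}\le11g_b$ and $\sigma|y_{j'}-y_j|\le2g_b$ on these sites.

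Now distribute the weight taken from each site $j'$ in proportion to row $j'$ of $\pi$. Let $\nu_{j\ell}$ be the amount of the share of $j$ that reaches $\ell$. Then $\sum_j\nu_{j\ell}\le F_\ell$. By Lemma 1(b) and the triangle inequality, $\nu_{j\ell}>0$ only if $\ell$ belongs to
$$J=\{\ell:\ F_\ell+\sigma|y_\ell-y_j|\le r_j\}.$$
The expression defining $J$ is nondecreasing as $\ell$ moves away from $j$. So $J$ is an interval of indices, and its sites span a length of at most $2r_j/\sigma$.

The first four and last four sites of $J$ have total level at most $8r_j$. Every other non-calm site $\ell\in J$ satisfies $F_\ell<\Lambda(y_{\ell+4}-y_{\ell-4})$, and each zone lies in at most eight of these windows. Hence the non-calm sites of $J$ have total level at most
$$8r_j+16\Lambda r_j/\sigma\le Kr_j/2 .$$
So at least $Kr_j/2>0$ of the share reaches calm sites.

Let $(q_{j\ell})_\ell$ be the normalized restriction of $(\nu_{j\ell})_\ell$ to the calm sites. Then
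$$\sum_jq_{j\ell}\,r_j\le2F_\ell/K .$$
Whenever $q_{j\ell}>0$, we have $0<F_\ell\le r_j$ and $|y_j-y_\ell|+r_j\le2r_j/\sigma$. Both inequalities of (b) follow.

(c) In variant M, $q_{j\ell}>0$ implies $\pi_{j\ell}>0$. So for $b$ between $\ell$ and $j$,
$$F_b\ge F_j-\sigma|y_j-y_b|\ge F_j-\sigma|y_j-y_\ell|=F_\ell .$$
In variant L, the share of $j$ lies on sites $j'\ge j$, so Lemma 1(b) gives $\ell\ge j$. Part (a) excludes $\ell=j$. ∎
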